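# CERTIFYING SEMI-DISCRETE OPTIMAL TRANSPORT MAPS USING ONE BINOMIAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Semi-Discrete Optimal Transport (SDOT) map cuts a continuous distribution into $n$ cells whose masses should match prescribed weights. The main theorem of *Efficient Semi-Discrete Optimal Transport Using the Maximum Relative Error between Distributions* gives five Monte-Carlo bounds on the mismatch, measured by the Maximum Relative Error (MRE) and the $L_1$ distance. We replace its proof by a short, self-contained argument with one binomial inequality and one algebraic identity. The theorem cannot be proved exactly as printed, because its MRE lower bound is false for large $n$. We prove the other four bounds with the original constants and sample size, and show that they hold simultaneously. The same argument gives the lower bound, with its original formula, under an additional requirement on the sample size. This requirement involves a factor $\log n$, which we prove necessary.

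## 1 INTRODUCTION

SDOT couples a continuous source with a finite set of target points (Peyré & Cuturi, 2019). In high dimension, the mass sent to each target is usually estimated by sampling. The manuscript named in the abstract (Anonymous), which we call the *MRE paper*, turns such a sample into confidence bounds. Its Theorem 1, which it presents as its main results, is the subject of this note. Kong et al. (2025) have since used the MRE to evaluate SDOT maps in flow-based generative models.

The only earlier proof that we know is the original one. It has two drawbacks. 1) It needs several separate tools. The $L_1$ bounds combine a quoted expectation bound with McDiarmid's inequality. The MRE bounds use Chebyshev's inequality, two quadratic analyses with several cases, and an optimization over an auxiliary parameter. 2) For the MRE lower bound, it applies an estimate for a fixed cell to a cell selected by the sample.

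The literature already offers a shortcut for the $L_1$ part: apply a binomial tail bound to every subset of cells (Weissman et al., 2003; see also Canonne, 2020). That substitution leaves the whole MRE argument in place. We observe that the same binomial bound, stated with a variance parameter, can replace the MRE argument too.

Our contributions are as follows:

1) We obtain all the bounds by applying one inequality to three families of sets. The MRE upper bound uses one cell, the MRE lower bound uses $n$ cells, and the $L_1$ bounds use $2^n$ unions of cells. The proof (Appendices A.1 and A.2.1) invokes no outside result.

2) We put the bounds on a single event of probability at least $1-\delta$. The MRE paper asserts them one at a time.

3) We disprove the printed lower bound. For uniform targets and large $n$, we determine the sample size it needs up to a factor $\sqrt{1+\epsilon_*}$, where $\epsilon_*$ is the precision.

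The ingredients are classical. The binomial inequality is a form of the bound of Chernoff (1952) and Hoeffding (1963). We prove it by comparing two coins, as in Chen (2013) and Mulzer (2018, Section 3.4). The algebraic identity is the inversion behind the score interval of Wilson (1927).

## 2 Semi-Discrete Optimal Transport

Let $\mu$ be the source distribution, $y_1,\dots,y_n$ the target points, $\nu$ their probability vector, and $c$ the cost. A vector $v\in\mathbb R^n$ sends $x$ to the target that minimizes $c(x,y_i)-v_{(i)}$, with ties going to the smallest index. The points sent to $y_i$ form the Laguerre cell $\mathbb L_i(v)$, whose mass is $p_i=\mu(\mathbb L_i(v))$.

Fix $v$, and then draw $K$ independent points from $\mu$. Let $\hat p_i$ be the fraction that fall in $\mathbb L_i(v)$. The gradient of the dual objective and its estimate are $g=p-\nu$ and $\hat g=\hat p-\nu$.

For $A\subseteq\{1,\dots,n\}$, write $p(A)=\sum_{i\in A}p_i$, and likewise for $\hat p$. We need only one fact about this model: $\hat p(A)$ is the fraction of heads in $K$ independent tosses of a coin with bias $p(A)$.

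## 3 Evaluating an SDOT Map Using One Binomial Inequality

This section states the results. The proofs are in the appendix. We keep the standing assumption of the MRE paper.

**Assumption 1.** *The smallest weight $\nu_{\min}=\min_i\nu_i$ is positive.*

### 3.1 The Maximum Relative Error (MRE)

The true MRE, the empirical MRE and the empirical $L_1$ distance are

$$m=\max_i\frac{|p_i-\nu_i|}{\nu_i},\qquad \hat d=\max_i\frac{|\hat p_i-\nu_i|}{\nu_i},\qquad d_1=\|\hat p-\nu\|_1 .$$

Given $\epsilon_*>0$ and $0<\delta<1$, the MRE paper uses the constants

$$\xi=\frac{\epsilon_*^2}{4(\sqrt{1+\epsilon_*}+1)^2},\qquad \omega=\sqrt{\xi^2+\hat d\xi+\xi},\qquad K_0=\frac1{4\delta\xi\nu_{\min}},$$

$$\Delta=4\sqrt{\delta\xi n\nu_{\min}}+\sqrt{8\delta\log(1/\delta)\,\xi\nu_{\min}} .$$

Note that $1+2\sqrt\xi=\sqrt{1+\epsilon_*}$. Its Theorem 1 takes $K=\lceil K_0\rceil$ and assigns probability at least $1-\delta$ to each of these statements:

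1) $m\ge\max(\hat d-2\omega+2\xi,\ 0)$.
2) $m\le\min(\hat d+2\omega+2\xi,\ (1-\nu_{\min})/\nu_{\min})$.
3) $\|\hat p-p\|_1\le\Delta$.
4) $\|\hat g-g\|_1\le\Delta$.
5) $\max(d_1-\Delta,0)\le\|p-\nu\|_1\le\min(d_1+\Delta,2)$.

### 3.2 SDOT Map Evaluation

**Theorem 1.** *Under Assumption 1, let $K\ge K_0$.*

*(a) With probability at least $1-\delta$, statements 2)–5) hold simultaneously.*

*(b) With probability at least $1-\delta$, all five statements hold simultaneously, provided also that*

$$K\ge K_1:=\frac{\sqrt{1+\epsilon_*}\,\log(12n/\delta)}{2\xi\nu_{\min}} .$$

Part (a) contains four of the five original claims at full strength. These include the upper bound, which is the one used to certify that no cell is empty. Part (b) gives the entire original theorem, at its original sample size, whenever

$$\frac{K_1}{K_0}=2\delta\sqrt{1+\epsilon_*}\,\log(12n/\delta)\le1. \tag{1}$$

### 3.3 The Lower Bound Needs More Samples

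Some restriction of this kind is unavoidable. Take $p=\nu$ uniform, $\epsilon_*=8$ and $\delta=1/4$, so that $\xi=1$ and $K_0=n$. Statement 1) then says that, when $n$ balls are thrown into $n$ bins, no bin receives four. The probability of this tends to zero as $n$ grows. The next theorem shows that the same happens for every choice of parameters. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $\mu$ be uniform on $[0,1]$, $c(x,y)=(x-y)^2$, $y_i=(i-\frac12)/n$, $\nu_i=1/n$ and $v=0$. Put*

$$\lambda=K/n,\qquad k=\lfloor\lambda\sqrt{1+\epsilon_*}\rfloor+1,\qquad z=\frac{k-\lambda}{\sqrt{\lambda(1-1/n)}} .$$

*If $n\ge4$ and $k\le K$, then statement 1) has probability at most $\Phi(z)^n$. For fixed $\epsilon_*$, $\delta$ and $\theta\in(0,1)$, its probability tends to $0$ as $n\to\infty$ along any sample sizes with*

$$K_0\le K\le\theta\,\frac{n\log n}{2\xi}.$$

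For large $n$, this range includes $K=\lceil K_0\rceil$, so the printed claim is false. The invalid step is Eq. (20) of the MRE paper, where the index $j$ depends on the sample. In this example $K_1\sim\sqrt{1+\epsilon_*}\,n\log n/(2\xi)$. Hence $K_1$ is asymptotically within a factor $\sqrt{1+\epsilon_*}$ of what statement 1) requires.

The MRE paper also states two convergence results for averaged stochastic gradient descent. They are independent of its Theorem 1, and we do not use them. Appendix A.3 shows that they too fail without further hypotheses.

## 4 Numerical Examples

The experiments in the MRE paper use $\epsilon_*=0.2$ and $\delta=0.1$. For $n=1000$, the size of its 1D experiment, the quantities in Theorem 2 are

$$K=\lceil K_0\rceil=1{,}097{,}723,\qquad k=1203,\qquad z<3.18 .$$

Since $1-\Phi(3.18)>0.0007$, statement 1) has probability less than $e^{-0.7}<1/2$ for an exactly optimal map. The claimed probability is at least $0.9$.

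The correction is inexpensive. With these parameters, $K_1/K_0$ is about $2.6$ for $n=1000$ and about $3.3$ for $n=29{,}970$. With $\epsilon_*=0.2$ and $\delta=0.01$, condition (1) holds for all $n\le10^{16}$, so no extra samples are needed.

## 5 Conclusion

One binomial inequality and one identity give all the MRE and $L_1$ bounds. The upper bound on the MRE is cheap because one fixed cell attains the true maximum. The lower bound must exclude a large fluctuation in every cell, and this costs a factor $\log n$.

## References

Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript submitted for double-blind review.

Clément L. Canonne. A short note on learning discrete distributions. *arXiv:2002.11457*, 2020.

Xinjia Chen. A likelihood ratio approach for probabilistic inequalities. *arXiv:1308.4123*, 2013.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

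Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kumar Joag-Dev and Frank Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

Lingkai Kong, Molei Tao, Yang Liu, Bryan Wang, Jinmiao Fu, Chien-Chih Wang, and Huidong Liu. AlignFlow: Improving flow-based generative models with semi-discrete optimal transport. *arXiv:2510.15038*, 2025.

Colin L. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 55:422–424, 1968.

Wolfgang Mulzer. Five proofs of Chernoff's bound with applications. *arXiv:1801.03365*, 2018.

Gabriel Peyré and Marco Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11:355–607, 2019.

Eric V. Slud. Distribution inequalities for the binomial law. *Annals of Probability*, 5:404–412, 1977.

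Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97R1, Hewlett-Packard Labs, 2003.

Edwin B. Wilson. Probable inference, the law of succession, and statistical inference. *Journal of the American Statistical Association*, 22:209–212, 1927.

## A Appendix

### A.1 The Binomial Inequality

Let $Z$ be the fraction of heads in $K$ independent tosses of a coin with bias $r\in[0,1]$. We say that $Z$ *passes* a real number $q$ if $q$ lies strictly between $r$ and $Z$.

**Lemma 1.** *If $V>0$ and $s(1-s)\le V$ for all $s$ between $r$ and $q$, then*

$$\mathbb P(Z\text{ passes }q)\le\exp\left(-\frac{K(q-r)^2}{2V}\right).$$

*Proof.* By exchanging heads and tails, assume $q\ge r$. The probability is zero unless $0<r<q<1$. Under bias $s$, a sequence of tosses with head fraction $z$ has probability $L(s)=s^{Kz}(1-s)^{K(1-z)}$. If $z>q$, then

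$$\log\frac{L(q)}{L(r)}=K\int_r^q\frac{z-s}{s(1-s)}\,ds\ \ge\ \frac KV\int_r^q(q-s)\,ds=\frac{K(q-r)^2}{2V}.$$

Sum the resulting bound on $L(r)$ over all sequences with $z>q$. Their probabilities $L(q)$ total at most $1$. □

### A.2 Proofs of Theorems

#### A.2.1 Proof of Theorem 1

*Proof.* Put $t=2\sqrt{\xi(1+m)}$, which does not depend on the sample. Expanding both sides gives

$$(m-\hat d)^2-t^2=(m-\hat d-2\xi)^2-4\omega^2 .$$

Thus $|\hat d-m|>t$ exactly when $m$ lies outside the interval with endpoints $\hat d+2\xi\pm2\omega$. This interval contains $\hat d$, because $\omega>\xi$. Since $0\le m\le(1-\nu_{\min})/\nu_{\min}$ always holds,

$$\text{1) fails}\iff\hat d>m+t,\qquad\qquad\text{2) fails}\iff\hat d<m-t. \tag{2}$$

**One cell gives the MRE upper bound.** The event $\hat d<m-t$ is empty unless $t<m$. Fix $i$ with $|p_i-\nu_i|=m\nu_i$, and let $q$ be the point at distance $t\nu_i$ from $p_i$ in the direction of $\nu_i$. On the event, $|\hat p_i-\nu_i|<(m-t)\nu_i=|q-\nu_i|$, so $\hat p_i$ passes $q$. Every point between $p_i$ and $\nu_i$ is at most $V=(1+m)\nu_i$. Lemma 1 gives

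$$\mathbb P(\text{2) fails})\le e^{-2K\xi\nu_i}\le e^{-1/(2\delta)}\le 2\delta/e, \tag{3}$$

where we used $K\ge K_0$ and $e^x\ge ex$.

**All $n$ cells give the MRE lower bound.** If $\hat d>m+t$, then by the triangle inequality some $\hat p_i$ passes one of the points $p_i\pm t\nu_i$. Since $t\le2\sqrt\xi\,(1+m)$, both points are at most $V=(1+2\sqrt\xi)(1+m)\nu_i$. Lemma 1 gives

$$\mathbb P(\text{1) fails})\le2n\exp\left(-\frac{2K\xi\nu_{\min}}{\sqrt{1+\epsilon_*}}\right), \tag{4}$$

which is at most $\delta/6$ when $K\ge K_1$.

**All $2^n$ unions of cells give the $L_1$ bounds.** We have $\|\hat p-p\|_1=2\max_A(\hat p(A)-p(A))$. So if 3) fails, some $\hat p(A)$ passes $p(A)+\Delta/2$. Dropping the cross term in $\Delta^2$ shows that $K_0\Delta^2/2\ge2n+\log(1/\delta)$. Lemma 1 with $V=1/4$ gives

$$\mathbb P(\text{3) fails})\le2^ne^{-K\Delta^2/2}\le(2/e^2)^n\,\delta. \tag{5}$$

Statement 4) is the same as 3), since $\hat g-g=\hat p-p$. Statement 5) follows from 3), the triangle inequality, and $0\le\|p-\nu\|_1\le2$.

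If $n=1$, then $\hat p=p=\nu$ and nothing fails. If $n\ge2$, the bounds (3) and (5) sum to at most $(2/e+4/e^4)\delta<5\delta/6$. This proves (a), and adding (4) proves (b). □

#### A.2.2 Proof of Theorem 2

The counterexample uses two published inequalities. Neither is needed for Theorem 1.

- (Mallows, 1968; Joag-Dev & Proschan, 1983.) A multinomial vector $(N_1,\dots,N_n)$ satisfies $\mathbb P(N_i\le a_i\text{ for all }i)\le\prod_i\mathbb P(N_i\le a_i)$ for all real $a_1,\dots,a_n$.
- (Slud, 1977.) If $N$ is binomial with parameters $K$ and $0<r\le1/4$, and $k$ is an integer with $Kr\le k\le K$, then $\mathbb P(N\ge k)\ge1-\Phi\big((k-Kr)/\sqrt{Kr(1-r)}\big)$.

*Proof.* The cells are intervals of length $1/n$, so $p=\nu$ and $m=0$. By (2), statement 1) holds only if $\hat d\le2\sqrt\xi=\sqrt{1+\epsilon_*}-1$. This forces $K\hat p_i\le k-1$ for every $i$. The two inequalities above bound the probability of that event by $\Phi(z)^n$.

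In the stated range of sample sizes, $1/(4\delta\xi)\le\lambda\le\theta\log n/(2\xi)$. Hence $k\le K$ for large $n$, and

$$z\le\frac{2\sqrt{\xi\lambda}+\lambda^{-1/2}}{\sqrt{1-1/n}}\le\sqrt{2\theta\log n}+O(1).$$

Since $\log(1-\Phi(x))\sim-x^2/2$ as $x\to\infty$, we get $1-\Phi(z)\ge n^{-\theta-o(1)}$. Therefore $\Phi(z)^n\le\exp(-n^{1-\theta-o(1)})\to0$. □

### A.3 Discussion

Theorems 2 and 3 of the MRE paper concern the iteration

$$v_0=0,\qquad v_j=v_{j-1}-\gamma(e_{i_j}-\nu).$$

Here $i_j$ is the cell of a fresh sample under $v_{j-1}$, and $e_i$ is a standard basis vector. Let $p$ be the cell masses of the average $\bar v=\frac1T\sum_{j=0}^{T-1}v_j$. The two theorems claim, respectively, that $\mathbb E\|p-\nu\|_2^2=O(1/T)$ and that $\mathbb E\,m\le\epsilon$. Their constants, and their choices of $\gamma$ and $T$, depend on the instance only through $n$, $\nu_{\min}$ and $C_\infty=\sup c$.

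No such guarantee is possible. Given any $\gamma>0$ and any integer $T\ge1$, choose $0<\eta<\min(1,\gamma/(4T))$. Let $\mu$ be uniform on $[0,1]$, and take

$$c(x,y)=(x-y)^2,\qquad y_1=-1,\qquad y_2=-1+\eta,\qquad\nu=(\tfrac12,\tfrac12).$$

Then $n=2$, $\nu_{\min}=1/2$ and $C_\infty=4$, whatever the value of $\eta$. For every $x\in[0,1]$,

$$c(x,y_1)-c(x,y_2)=2\eta(x+1)-\eta^2\in(0,\gamma/T).$$

Each step changes $v_{(1)}-v_{(2)}$ by $\pm\gamma$, so $\bar v_{(1)}-\bar v_{(2)}$ is an integer multiple of $\gamma/T$. If this multiple is positive, every $x$ goes to $y_1$. Otherwise every $x$ goes to $y_2$. Thus every run ends with $m=1$ and $\|p-\nu\|_2^2=1/2$. This contradicts the first claim for large $T$, and the second for $\epsilon<1$.

The gap is at Eq. (43) of the MRE paper. It uses a self-concordance property that the unregularized SDOT objective need not have. Theorem 1 above is unaffected, since it applies to any $v$ computed independently of the evaluation sample.
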